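\documentclass[a4paper,12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Mode}{\textup{Mode}}

\begin{document}

\title{Complexity Dichotomies for Scheduling Jobs\\ with Operational Modes and Tail Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A single machine processes jobs without idle time. Each job offers several modes, and a mode fixes both a processing time and a tail that elapses off the machine. Chen, van der Gaast and Zhang proved that minimizing the makespan, maximizing the earliest completion time, and minimizing the spread of the completion times are strongly NP-hard when the number of modes and the processing times are unrestricted. We show that two modes and constant processing times suffice, and we classify all three problems for every fixed set of permitted processing times. The first two are polynomially solvable with at most two distinct positive processing times and any number of modes. They are strongly NP-hard with two modes for every choice of three distinct positive processing times. The spread is polynomially solvable with one positive processing time. For every choice of two, it is strongly NP-complete to decide whether spread zero is attainable with two modes, so no approximation ratio is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$. In contrast, the first two objectives admit polynomial-time approximation schemes on arbitrary instances.

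\smallskip\noindent
\textbf{Keywords:} scheduling, operational mode, tail time, complexity dichotomy, strong NP-hardness, approximation
\end{abstract}

\section{Introduction}\label{sec:intro}

A printed liquid crystal cell develops its color after it leaves the printer, and a concrete element cures after it leaves the casting machine. In both processes the production recipe affects the time spent on the machine as well as the wait that follows. \citet{CGZ} modeled this by giving each job a list of \emph{modes}, each consisting of a processing time and a \emph{tail}. The scheduler chooses the modes and the sequence, and the machine never idles. Natural goals are a small makespan $C_{\max}$, a large earliest completion time $C_{\min}$, and a small spread $D_{\max}=C_{\max}-C_{\min}$. The spread measures how well the products are synchronized.

\citet{CGZ} proved that these three problems, as well as that of minimizing $\sum w_jC_j$, are strongly NP-hard. In their reductions, the number of modes and the number of distinct processing times both grow with the instance. For two modes their classification gives only ordinary NP-hardness, which leaves room for pseudo-polynomial algorithms. In particular, it says nothing about a machine with a few fixed settings, such as a printer that deposits one, two or three layers.

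Our main contribution is to determine the complexity of $C_{\max}$, $C_{\min}$ and $D_{\max}$ for every fixed set of processing times.
\begin{itemize}
\item For $C_{\max}$ and $C_{\min}$, instances with at most two distinct positive processing times are polynomially solvable, whatever the number of modes. For all fixed integers $0<a<b<c$, both problems are strongly NP-hard with at most two modes per job and processing times in $\{a,b,c\}$.
\item For $D_{\max}$, instances with at most one positive processing time are polynomially solvable. For all fixed integers $0<a<b$, deciding whether $D_{\max}=0$ is attainable is strongly NP-complete with at most two modes per job and processing times in $\{a,b\}$.
\end{itemize}
Two shorter arguments, both using known techniques, complete the picture. The objective $\sum w_jC_j$ is also strongly NP-hard with two modes, although our proof needs unrestricted processing times. The objectives $C_{\max}$ and $C_{\min}$ admit a polynomial-time approximation scheme (PTAS) on arbitrary instances.

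Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:prelim} defines the model, tabulates the results and gives the exact algorithms. Section~\ref{sec:hard} contains the hardness proofs, Section~\ref{sec:approx} treats approximation, and Section~\ref{sec:concl} lists open questions.

\section{Literature review}\label{sec:lit}

A bound on the makespan turns tails into deadlines. The relevant work therefore includes deadline scheduling as well as scheduling with tails.

\subsection{Scheduling with tails and modes}

With one mode per job, the rule of \citet{Jackson} minimizes $C_{\max}$, and a similar sorting rule maximizes $C_{\min}$ \citep[Lemma~3]{CGZ}. With two modes, \citet[Theorems~3 and~4, Corollary~1]{CGZ} reduce \textsc{Partition} to each of $C_{\max}$, $C_{\min}$ and $D_{\max}$. They attribute the NP-hardness of $\sum w_jC_j$ to \citet{Cao}. Their Theorems~5--7 and Corollary~2 give strong NP-hardness from \textsc{3-Partition}, using one mode for every triple to be formed.

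\subsection{Scheduling with alternative deadlines or few job lengths}

\paragraph{Alternative deadlines.}
\citet{Yuan} proved that minimizing the number of tardy jobs subject to deadlines is strongly NP-hard. This already yields strong NP-hardness of $C_{\max}$ with two modes if processing times are unrestricted. Indeed, take $n$ jobs with due dates $d_j$ and deadlines $\bar d_j$, where $d_j\le\bar d_j\le\sum_l p_l$. To allow at most $k\le n$ tardy jobs, let job $j$ have either length $(n+1)p_j$ and deadline $(n+1)d_j+k$, or length $(n+1)p_j+1$ and deadline $(n+1)\bar d_j+k$. Because of the scaling, this argument does not apply to a fixed set of lengths.

\paragraph{Few job lengths.}
\citet{EW} proved NP-completeness of single-machine scheduling with release dates, deadlines and two fixed non-unit job lengths. Their proof uses pairs of jobs with early and late deadlines, and our encoding of a truth value by a pair of jobs is similar in spirit. \citet{BSW} proved that unsplittable flow on a path is strongly NP-hard with demands in $\{1,2,3\}$. The first result relies on release dates and the second on profits, and our makespan problem has neither.

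\paragraph{Discrete starting times.}
If each job has two candidate intervals, the existence of a non-overlapping choice is a 2-satisfiability question \citep{Keil}. A schedule with $D_{\max}=0$ corresponds to a choice that also leaves no gap. We show that this extra requirement makes the problem hard.

\subsection{Connection to the present work}

\citet{CGZ} force a system of prefix inequalities to be tight by adding them with suitable weights. We borrow this idea for the first step of Lemma~\ref{lem:rigid}. With only three processing times, it is not enough. For lengths such as $\{1,2,4\}$, many of the inequalities that we need receive weight zero. We handle them by integrality arguments, in a construction that works for all triples $a<b<c$ at once. To our knowledge, neither dichotomy was known before.

\section{Problem description and preliminaries}\label{sec:prelim}

After defining the model, we restate the threshold questions for $C_{\max}$ and $C_{\min}$ as selection problems that involve no sequencing. We then solve the tractable cases.

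\subsection{Problem definition}

We follow the notation of \citet{CGZ}. Job $j\in\{1,\dots,n\}$ has modes $(p_{ij},q_{ij})\in\mathbb Z_{\ge0}^2$ for $i=1,\dots,\delta_j$. A schedule selects one mode $(p_j,q_j)$ for each job and processes the jobs in some order, from time zero and without idle time. If job $j$ starts at $S_j$, it releases the machine at $S_j+p_j$ and completes at $C_j=S_j+p_j+q_j$. We put
\[
C_{\max}=\max_j C_j,\qquad C_{\min}=\min_j C_j,\qquad D_{\max}=C_{\max}-C_{\min}.
\]
The objective $C_{\min}$ is maximized and the others are minimized. The problem with objective $\gamma$ is written $1|\Mode|\gamma$. In the middle field, $\delta=2$ means that each job has at most two modes, and $p_{ij}\in P$ restricts the processing times to the set $P$. Tails are never restricted.

Table~\ref{tab:main} summarizes the classification. It covers every set $P\subseteq\mathbb Z_{\ge0}$.

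\begin{table}[ht]
\centering
\caption{Complexity of $1|\Mode,\,p_{ij}\in P|\gamma$}\label{tab:main}
\medskip
\begin{tabular}{cll}
\toprule
Positive values in $P$ & $C_{\max}$ and $C_{\min}$ & $D_{\max}$\\
\midrule
at most one & $\mathcal P$ (Theorem~\ref{thm:two}) & $\mathcal P$ (Theorem~\ref{thm:one})\\
two & $\mathcal P$ (Theorem~\ref{thm:two}) & $\mathcal H^+$ (Theorem~\ref{thm:spread})\\
three or more & $\mathcal H^+$ (Theorem~\ref{thm:three}) & $\mathcal H^+$ (Theorem~\ref{thm:spread})\\
\bottomrule
\end{tabular}

\smallskip
{\small $\mathcal P$: polynomial for any number of modes. $\mathcal H^+$: strongly NP-hard already for $\delta=2$.}
\end{table}

\subsection{Preliminary lemmas}

The first lemma is the threshold form of the two known sorting rules.

\begin{lemma}\label{lem:crit}
Fix the modes and a threshold $T$. Let $d_j=T-q_j$ and $r_j=T-p_j-q_j$.
\begin{itemize}
\item[\textup{(a)}] Some sequence has $C_{\max}\le T$ if and only if $\sum_{l:\,d_l\le d_j}p_l\le d_j$ for every $j$.
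\item[\textup{(b)}] Some sequence has $C_{\min}\ge T$ if and only if $\sum_{l:\,r_l<r_j}p_l\ge r_j$ for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $C_j\le T$ means $S_j+p_j\le d_j$, and $C_j\ge T$ means $S_j\ge r_j$. Among the jobs with $d_l\le d_j$, the last one releases the machine no earlier than the sum in (a). Among the jobs with $r_l\ge r_j$, the first one starts no later than the sum in (b). Hence the conditions are necessary. Sequencing by non-decreasing $d_j$, respectively $r_j$, shows that they are sufficient.
\end{proof}

We use two auxiliary problems with the same input. There are \emph{stages} $1,\dots,N$ with integer \emph{bounds} $h_1,\dots,h_N$, and there is a set of \emph{items}. Each item has a nonempty list of \emph{options} $(k,p)$, where $k$ is a stage and $p\in\mathbb Z_{\ge0}$ is a \emph{size}. A \emph{selection} picks one option for each item. Its \emph{load} $\Lambda_k$ at stage $k$ is the total size of the picked options whose stage is at most $k$.
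\begin{itemize}
\item \textsc{Prefix Packing} asks for a selection with $\Lambda_k\le h_k$ for all $k$.
\item \textsc{Prefix Covering} asks for a selection with $\Lambda_k\ge h_k$ for all $k$.
\end{itemize}

\begin{lemma}\label{lem:flip}
If every item has at most two options, each of these problems reduces to the other in polynomial time by changing only the bounds.
\end{lemma}

\begin{proof}
Given a selection with loads $\Lambda_k$, switch the choice of every two-option item and call the new loads $\Lambda'_k$. The sum $G_k=\Lambda_k+\Lambda'_k$ does not depend on the selection. Thus $\Lambda_k\le h_k$ if and only if $\Lambda_k'\ge G_k-h_k$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $P$ be a fixed nonempty finite set of positive integers and let $\gamma\in\{C_{\max},C_{\min}\}$. \textsc{Prefix Packing} with sizes in $P$ and at most two options per item reduces in polynomial time to the decision version of $1|\Mode,\delta=2,p_{ij}\in P|\gamma$. All numbers produced are polynomially bounded.
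\end{lemma}

\begin{proof}
For $C_{\min}$, first pass to \textsc{Prefix Covering} by Lemma~\ref{lem:flip}. Let $W$ be $\max P$ times the number of items. All loads lie in $[0,W]$, so a bound outside this range is either impossible to meet or always met. We may therefore assume $0\le h_k\le W$. Put
\[
a=\min P,\quad F=W+1,\quad \tau_0=0,\quad \tau_k=h_k+kaF\ \ (1\le k\le N),\quad T=\tau_N+\max P .
\]
Then $\tau_0<\tau_1<\dots<\tau_N$. Below, $\Lambda_k$ denotes the load of the original items only.

For $C_{\max}$, add $F$ items with the single option $(k,a)$ for each $k=1,\dots,N$. Turn every item into a job and every option $(k,p)$ into the mode $(p,T-\tau_k)$. For any choice of modes, the values taken by the $d_j$ are exactly $\tau_1,\dots,\tau_N$. The conditions of Lemma~\ref{lem:crit}(a) read $\Lambda_k+kaF\le\tau_k$, that is, $\Lambda_k\le h_k$.

For $C_{\min}$, add such items for $k=1,\dots,N+1$, and turn $(k,p)$ into the mode $(p,T-\tau_{k-1}-p)$. The values taken by the $r_j$ are exactly $\tau_0,\dots,\tau_N$. In Lemma~\ref{lem:crit}(b), the condition for $\tau_0$ always holds. The condition for $\tau_k$ with $k\ge1$ reads $\Lambda_k+kaF\ge\tau_k$, that is, $\Lambda_k\ge h_k$.
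\end{proof}

\subsection{Polynomial solvability with few processing times}

In this subsection the number of modes is arbitrary, processing time zero is allowed, and the values of the processing times may be part of the input.

\begin{lemma}\label{lem:greedy}
\textsc{Prefix Packing} and \textsc{Prefix Covering} are polynomially solvable when at most two distinct positive sizes occur.
\end{lemma}

\begin{proof}
Let the sizes lie in $\{0,a,b\}$ with $0<a<b$. For covering, delete all options of size zero, and delete any item left without options. For each item and each size, keep only the earliest option. These steps preserve feasibility and leave at most two options per item. By Lemma~\ref{lem:flip}, it remains to solve packing.

For packing, delete every item that has an option of size zero. For each other item and each size, keep only the latest option. Discard an option of size $b$ if the same item has an option of size $a$ at the same or a later stage. Remove the single-option items and subtract their loads from the bounds. Every remaining item $j$ has a \emph{short} option $(s_j,a)$ and a \emph{long} option $(t_j,b)$ with $s_j<t_j$. Identify a selection with its set $X$ of long items, so that
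\[
\Lambda_k(X)=a\,|\{j\notin X: s_j\le k\}|+b\,|\{j\in X: t_j\le k\}| .
\]
Adding $j$ to $X$ lowers $\Lambda_k$ exactly when $s_j\le k<t_j$, and raises it exactly when $k\ge t_j$.

Start with $X=\varnothing$ and scan $k=1,\dots,N$. While $\Lambda_k(X)>h_k$, consider the items $j\notin X$ with $s_j\le k<t_j$. Reject if there is none, and otherwise add to $X$ one with the largest $t_j$. An addition never raises the load at stages up to $k$. Hence $X$ always meets the bounds of the stages already scanned, and a completed scan gives a feasible selection.

Suppose that the instance is feasible. We show by induction that $X$ stays contained in some feasible set and that the algorithm does not reject. Let $Y\supseteq X$ be feasible, and let $\Lambda_k(X)>h_k$ at the current stage $k$. Put $Z=\{l\in Y\setminus X:t_l>k\}$. Since $\Lambda_k(Y)<\Lambda_k(X)$, some $i\in Z$ has $s_i\le k$. The algorithm therefore adds an item $j$, and $t_j\ge t_i$. If $j\in Y$, we are done. Otherwise we claim that
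\[
Y'=X\cup\{j\}\cup(Z\setminus\{i\})
\]
is feasible.

Every $l\in Y'\setminus X$ has $t_l>k$, so $\Lambda_{k'}(Y')\le\Lambda_{k'}(X)\le h_{k'}$ for $k'<k$. For $k'\ge k$, compare $Y'$ with $Y$. Each item of $Y\setminus(X\cup Z)$ now contributes $a$ instead of $b$. The items $i$ and $j$ together contribute $a+b\,\mathbf 1_{\{t_j\le k'\}}$ instead of $a+b\,\mathbf 1_{\{t_i\le k'\}}$. Nothing else changes, so $\Lambda_{k'}(Y')\le\Lambda_{k'}(Y)\le h_{k'}$.
\end{proof}

\begin{theorem}\label{thm:two}
The problems $1|\Mode|C_{\max}$ and $1|\Mode|C_{\min}$ are polynomially solvable on instances with at most two distinct positive processing times.
\end{theorem}

\begin{proof}
The optimum is an integer between $0$ and $\sum_j\max_ip_{ij}+\max_{i,j}q_{ij}$. By binary search, it suffices to test a threshold $T$. Each test below fails if it discards all modes of some job.

For $C_{\max}$, discard the modes with $q_{ij}>T$. Let $h_1<\dots<h_N$ be the remaining values of $T-q_{ij}$, and regard a mode with value $h_k$ as the option $(k,p_{ij})$. Lemma~\ref{lem:crit}(a) requires $\Lambda_k\le h_k$ at the stages used by the selection. Since the bounds are nonnegative and increasing, these inequalities imply those at the other stages. The test is thus an instance of \textsc{Prefix Packing}.

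For $C_{\min}$, try each value $R$ among the numbers $T-p_{ij}-q_{ij}$, and discard the modes whose value exceeds $R$. Let $\rho_1<\dots<\rho_N=R$ be the remaining values, and regard a mode with value $\rho_k$ as the option $(k,p_{ij})$. Test whether $\rho_1\le0$ and some selection satisfies
\[
\Lambda_{k-1}\ge\rho_k\qquad(k=2,\dots,N).
\]
The latter is an instance of \textsc{Prefix Covering}. By Lemma~\ref{lem:crit}(b), success yields a schedule with $C_{\min}\ge T$. Conversely, take such a schedule, let $R=\max_jr_j$, and put $\Lambda_0=0$. For any $k$, let $k'\ge k$ be the first stage used by the schedule, which exists because stage $N$ is used. Then $\Lambda_{k-1}=\Lambda_{k'-1}\ge\rho_{k'}\ge\rho_k$, so the test succeeds for this $R$.

In both cases Lemma~\ref{lem:greedy} performs the tests in polynomial time.
\end{proof}

\begin{theorem}\label{thm:one}
The problem $1|\Mode|D_{\max}$ is polynomially solvable on instances with at most one distinct positive processing time.
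\end{theorem}

\begin{proof}
Let the processing times lie in $\{0,p\}$ with $p>0$. Every completion time has the form $kp+q_{ij}$ with $0\le k\le n$. Enumerate all windows $[L,U]$ with endpoints of this form, and all values $m\in\{0,\dots,n\}$ for the number of jobs that receive processing time $p$.

Create positions $1,\dots,m$ and $n-m$ dummy positions. Join a job to position $k$ if it has a mode $(p,q)$ with $kp+q\in[L,U]$. Join it to all dummy positions if it has a mode $(0,q)$ with $kp+q\in[L,U]$ for some $k\in\{0,\dots,m\}$. Any number of zero-length jobs can be processed at each of the times $0,p,\dots,mp$. Hence a perfect matching exists if and only if some schedule with this value of $m$ has all its completion times in $[L,U]$. A shortest window that admits a perfect matching gives an optimal schedule.
\end{proof}

\section{Strongly NP-hard problems}\label{sec:hard}

We now show that one more processing time makes each problem hard, even with two modes. We reduce from two NP-complete problems \citep[LO2 and SP2]{GJ}. \textsc{Monotone 3-Sat} is the satisfiability problem for formulas in which each clause consists of three positive literals or of three negative literals. \textsc{Exact Cover by 3-Sets} asks whether a family $\mathcal A$ of three-element subsets of a set $U$ has a subfamily that partitions $U$.

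\subsection{Problems $1|\Mode,\delta=2,p_{ij}\in\{a,b,c\}|C_{\max}$ and $C_{\min}$}

\begin{theorem}\label{thm:three}
For all fixed integers $0<a<b<c$ and for $\gamma\in\{C_{\max},C_{\min}\}$, the problem $1|\Mode,\delta=2,p_{ij}\in\{a,b,c\}|\gamma$ is strongly NP-hard.
\end{theorem}

By Lemma~\ref{lem:embed}, it suffices to reduce \textsc{Monotone 3-Sat} to \textsc{Prefix Packing} with two options per item and sizes in $\{a,b,c\}$. We first rewrite the formula so that its variables are the arcs of a directed graph. Each arc then becomes a pair of items, and its truth value records which of the two takes the larger size. The main step is to prove that exactly one of them does.

\paragraph{The graph.}
Let $\Phi$ be a monotone formula with variables $\xi_1,\dots,\xi_\nu$. Number its literal occurrences $1,\dots,m$ clause by clause, with the positive clauses first. Let $m_+$ be the number of positive occurrences, and let $\xi_{i(t)}$ be the variable of occurrence $t$.

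The graph has \emph{track nodes} $(i,t)$ for $1\le i\le\nu$ and $0\le t\le m+1$, and \emph{collector nodes} $K_1,\dots,K_m$. Its arc set $E$ consists of
\begin{itemize}
\item \emph{track arcs} $x_{i,t}$ from $(i,t)$ to $(i,t+1)$, for $1\le i\le\nu$ and $0\le t\le m$;
\item \emph{tap arcs} $y_t$ from $(i(t),t)$ to $K_t$, for $1\le t\le m$;
\item \emph{collector arcs} $u_t$ from $K_t$ to $K_{t+1}$, whenever occurrences $t$ and $t+1$ lie in the same clause.
\end{itemize}
Regard the arcs as Boolean variables. The formula $\Psi$ has the following clauses for $t=1,\dots,m$, each attached to a node:
\begin{align}
&\neg x_{i,t-1}\vee x_{i,t} &&\text{at $(i,t)$, for every $i$;}\label{c:track}\\
&x_{i(t),t}\vee y_t &&\text{at $(i(t),t)$, if $t\le m_+$;}\label{c:pos}\\
&\neg x_{i(t),t-1}\vee y_t &&\text{at $(i(t),t)$, if $t>m_+$;}\label{c:neg}\\
&\neg y_t\vee\neg u_{t-1}\vee u_t &&\text{at $K_t$.}\label{c:coll}
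\end{align}
In \eqref{c:coll}, literals of nonexistent arcs are omitted. Each node carries at most two clauses. In these clauses, the positive literals are arcs leaving the node and the negated arcs enter it.

\begin{lemma}\label{lem:sat}
The formula $\Phi$ is satisfiable if and only if $\Psi$ is.
\end{lemma}

\begin{proof}
Given an assignment satisfying $\Phi$, set $x_{i,t}=\xi_i$. Make $y_t$ true exactly when occurrence $t$ is false. Make $u_t$ true exactly when occurrence $t$ and all earlier occurrences in its clause are false. This satisfies \eqref{c:track}--\eqref{c:coll}.

Conversely, given an assignment satisfying $\Psi$, set $\xi_i=x_{i,m_+}$. By \eqref{c:track}, the value of $x_{i,t}$ is non-decreasing in $t$. Every clause of $\Phi$ has an occurrence $t$ with $y_t$ false. Otherwise \eqref{c:coll} would force both collector arcs of the clause to be true, and would then fail at its last occurrence. If $t\le m_+$, then $x_{i(t),t}$ is true by \eqref{c:pos}, and so is $\xi_{i(t)}$. If $t>m_+$, then $x_{i(t),t-1}$ is false by \eqref{c:neg}, and so is $\xi_{i(t)}$. In both cases the clause is satisfied.
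\end{proof}

\paragraph{The stages.}
Put $\alpha_e=a$ for tap arcs and $\alpha_e=b$ for all other arcs. Give the nodes the potentials
\[
\varphi(i,t)=\Bigl(\frac bc\Bigr)^t,\qquad \varphi(K_t)=\frac ac\Bigl(\frac bc\Bigr)^t .
\]
Every arc $e$ from $v$ to $v'$ then satisfies
\begin{equation}\label{eq:pot}
\alpha_e\,\varphi(v)=c\,\varphi(v').
\end{equation}
A \emph{level} is a maximal set of nodes of equal potential. Since $b<c$, a level consists of the nodes $(1,t),\dots,(\nu,t)$ for one $t$, or of one collector node, or of both.

Order the nodes by decreasing potential. Within a level, put the track nodes first, by increasing $i$, and the collector node last. Denote this order by $\preceq$. By \eqref{eq:pot}, every arc leads to a strictly later level. The potentials have polynomial encoding length, so the order can be computed in polynomial time. They do not appear in the constructed instance.

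Replace each node $v$, in this order, by three consecutive stages $v^1,v^2,v^3$.

\paragraph{The items.}
Number the clauses at each node starting from $1$. For an arc $e$ incident with $v$, fix integers $1\le f_1(e,v)\le f_2(e,v)\le3$ such that, for $k\in\{1,2\}$,
\begin{equation}\label{eq:f}
e\text{ occurs in clause $k$ of }v\iff f_1(e,v)\le k<f_2(e,v).
\end{equation}
This is possible because every subset of $\{1,2\}$ is an interval. Each arc $e$ from $v$ to $v'$ gives two items $e_1$ and $e_2$. Item $e_\ell$ has
\[
\text{the \emph{short} option }\bigl(v^{f_\ell(e,v)},\alpha_e\bigr)
\quad\text{and the \emph{long} option }\bigl((v')^{f_\ell(e,v')},c\bigr).
\]
A selection is \emph{balanced} if exactly one item of every arc is long. Balanced selections correspond bijectively to truth assignments of the arcs, where $e$ is true when $e_1$ is long.

\paragraph{The bounds.}
Let $E^+(v)$ and $E^-(v)$ be the sets of arcs leaving and entering $v$. Stage $v^3$ receives the bound
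\begin{equation}\label{eq:H}
H_v=\sum_{v'\preceq v}\Bigl(\sum_{e\in E^+(v')}\alpha_e+c\,|E^-(v')|\Bigr).
\end{equation}
Every balanced selection has load exactly $H_v$ there.

Now let $k\in\{1,2\}$. If $v$ has no clause $k$, give $v^k$ the bound $2c|E|$, which is always met. Otherwise consider the load of a balanced selection at $v^k$. The stages of the earlier nodes contribute a constant. An arc $e\in E^+(v)$ places size $\alpha_e$ at stage $v^{f_1(e,v)}$ if it is false, and at stage $v^{f_2(e,v)}$ if it is true. An arc $e\in E^-(v)$ places size $c$ at stage $v^{f_1(e,v)}$ if it is true, and at stage $v^{f_2(e,v)}$ if it is false.

By \eqref{eq:f}, an arc that does not occur in the clause thus contributes a constant. An arc that does occur contributes an additional $\alpha_e$ or $c$ exactly when its literal is false. Let $G_{v,k}$ be the load when all literals of the clause are false, and give $v^k$ the bound $G_{v,k}-1$. A balanced selection meets this bound exactly when it satisfies the clause. Consequently,
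\begin{equation}\label{eq:bal}
\text{a balanced selection is feasible if and only if its assignment satisfies }\Psi.
\end{equation}

\begin{lemma}\label{lem:rigid}
Every selection that meets the bounds \eqref{eq:H} is balanced.
\end{lemma}

\begin{proof}
Let arc $e$ have $1+z(e)$ long items and $1-z(e)$ short items, where $z(e)\in\{-1,0,1\}$. We must show that $z=0$. Define
\[
g(v)=\sum_{e\in E^+(v)}\alpha_ez(e)-c\sum_{e\in E^-(v)}z(e),
\qquad \sigma(v)=\sum_{v'\preceq v}g(v').
\]
The load at $v^3$ is $H_v-\sigma(v)$, so $\sigma(v)\ge0$ for every $v$.

\emph{Step 1: $\sigma$ vanishes at the end of each level.}
List the nodes in order as $v_1,\dots,v_M$ and put $\varphi(v_{M+1})=0$. By \eqref{eq:pot}, each $z(e)$ cancels in $\sum_v\varphi(v)g(v)$. Summation by parts gives
\[
0=\sum_{k=1}^M\varphi(v_k)g(v_k)=\sum_{k=1}^M\bigl(\varphi(v_k)-\varphi(v_{k+1})\bigr)\sigma(v_k).
\]
All terms on the right are nonnegative, and the coefficient is positive when $v_k$ is the last node of its level. Hence $\sigma$ is zero at these nodes. It follows that $g$ sums to zero over each level, and to a nonnegative number over each initial segment of a level.

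\emph{Step 2: $z$ vanishes on the track arcs.}
We use induction on $i$. Suppose that $z(x_{i',t})=0$ for all $i'<i$ and all $t$. Write $\zeta_t=z(x_{i,t})$ for $0\le t\le m$, and put $\zeta_{-1}=\zeta_{m+1}=0$. The nodes $(1,t),\dots,(i,t)$ form an initial segment of a level. At most one tap arc leaves them, and it adds at most $a$ to their sum of $g$. Step~1 therefore gives
\[
b\,\zeta_t\ge c\,\zeta_{t-1}-a\qquad(t=0,\dots,m+1).
\]
If $\zeta_{t-1}\ge0$, then $b\zeta_t\ge-a>-b$, so $\zeta_t\ge0$. As $\zeta_{-1}=0$, all $\zeta_t$ are nonnegative. If $\zeta_{t-1}=1$, then $b\zeta_t\ge c-a>0$, so $\zeta_t=1$. A value of $1$ would thus propagate to $\zeta_{m+1}$, which is zero. Hence all $\zeta_t$ are zero.

\emph{Step 3: $z$ vanishes on the other arcs.}
Suppose not, and take the first level that is left by an arc with $z\ne0$. All arcs entering this level come from earlier levels, so they have $z=0$. Apart from track arcs, the level is left by at most one tap arc and at most one collector arc. Let $z'$ and $z''$ be their values, taken as zero for an absent arc. Steps~1 and~2 give $az'+bz''=0$. Since $0<a<b$ and $z',z''\in\{-1,0,1\}$, both values are zero, a contradiction.
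\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The packing instance has $O(\nu m)$ stages and items and is constructed in polynomial time. Every item has two options, with sizes in $\{a,b,c\}$. By Lemma~\ref{lem:rigid} and \eqref{eq:bal}, the instance is feasible exactly when $\Psi$ is satisfiable. By Lemma~\ref{lem:sat}, this holds exactly when $\Phi$ is satisfiable. For either objective, Lemma~\ref{lem:embed} turns it into an equivalent scheduling instance with polynomially bounded numbers.
\end{proof}

\subsection{Problem $1|\Mode,\delta=2,p_{ij}\in\{a,b\}|D_{\max}$}

If all jobs must complete simultaneously, each mode prescribes a processing interval relative to the common completion time. The problem then becomes one of tiling, and two lengths are enough for hardness.

\begin{theorem}\label{thm:spread}
For all fixed integers $0<a<b$, it is strongly NP-complete to decide whether an instance of $1|\Mode,\delta=2,p_{ij}\in\{a,b\}|D_{\max}$ has a schedule with $D_{\max}=0$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for this problem has a finite approximation ratio, even one that depends on the instance.
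\end{theorem}

\begin{proof}
Membership in NP is clear. Let $(U,\mathcal A)$ be an instance of \textsc{Exact Cover by 3-Sets}. Put $L=\operatorname{lcm}(a,b)$, $n_a=L/a$ and $n_b=L/b$, so that $n_a>n_b\ge1$. Place the following segments side by side, and let $[0,H]$ be their union:
\begin{itemize}
\item an \emph{end segment} of length $a$;
\item a segment $I_{A,u}$ of length $L$ for each $A\in\mathcal A$ and $u\in A$;
\item $n_a-n_b$ \emph{slots} of length $a$ for each $u\in U$;
\item a second end segment of length $a$.
\end{itemize}
Subdivide each $I_{A,u}$ in two ways: into $n_a$ \emph{fine} intervals of length $a$, and into $n_b$ \emph{coarse} intervals of length $b$. Order each $A$ cyclically, and write $u^+$ for the successor of $u$ in $A$.

We describe modes by intervals, where $[x,x+p]$ stands for the mode $(p,H-x-p)$. There are three kinds of jobs.
\begin{itemize}
\item Each end segment is the only mode of an \emph{anchor job}.
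\item For $A\in\mathcal A$, $u\in A$ and $1\le k\le n_b$, a \emph{link job} takes either the $k$th coarse interval of $I_{A,u}$ or the $k$th fine interval of $I_{A,u^+}$.
\item For $A\in\mathcal A$, $u\in A$ and $1\le k\le n_a-n_b$, an \emph{element job} takes either the $(n_b+k)$th fine interval of $I_{A,u}$ or the $k$th slot of $u$.
\end{itemize}
Every fine or coarse interval belongs to exactly one job. The number of jobs and all tails are $O(|U|+|\mathcal A|)$.

A job in mode $[x,x+p]$ that starts at time $S$ completes at $H+S-x$. If $D_{\max}=0$, the chosen intervals are therefore a common translate of the processing intervals. Since the machine does not idle, they tile an interval, and the anchors force this interval to be $[0,H]$. Conversely, if the chosen intervals tile $[0,H]$, then processing them from left to right completes every job at time $H$. It remains to show that such a tiling exists exactly when an exact cover does.

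Suppose that the chosen intervals tile $[0,H]$. The two subdivisions of $I_{A,u}$ share no interior endpoint, because $L$ is the least common multiple. Thus $I_{A,u}$ is tiled entirely by fine intervals or entirely by coarse ones. A link job takes exactly one of its two intervals, so $I_{A,u}$ is coarse if and only if $I_{A,u^+}$ is not fine. Hence the three segments of $A$ are all fine or all coarse. The element jobs of $A$ take their slots exactly in the coarse case. The first slot of each $u\in U$ is covered exactly once, so the sets with coarse segments partition $U$.

Conversely, suppose that an exact cover is given. For a set in the cover, let the link jobs take their coarse intervals and let the element jobs take their slots. For any other set, let all its jobs take their fine intervals. Together with the anchors, these intervals tile $[0,H]$.

Finally, an algorithm with a finite ratio returns a schedule with $D_{\max}=0$ whenever one exists, and so it decides the problem.
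\end{proof}

\subsection{Problem $1|\Mode,\delta=2|\sum w_jC_j$}

For the weighted objective, with positive integer weights $w_j$, a tail acts simply as an additive mode cost. We record the next statement only to complete the two-mode case. Its proof reuses the quadratic form of \citet[Theorem~6]{CGZ} with a different source problem, and it does not restrict the set of processing times.

\begin{proposition}\label{prop:weighted}
The problem $1|\Mode,\delta=2|\sum w_jC_j$ is strongly NP-hard.
\end{proposition}

\begin{proof}
Take an instance $(U,\mathcal A)$ of \textsc{Exact Cover by 3-Sets}, where we may assume $3|\mathcal A|\ge|U|$. Create a bin with target $3$ for each set, a bin with target $1$ for each element, and a spare bin with target $3|\mathcal A|-|U|$. Each $A\in\mathcal A$ has a job of weight $3$ that may enter bin $A$ or the spare bin. For each $u\in A$, it also has a job of weight $1$ that may enter bin $A$ or bin $u$. Bin $A$ meets its target exactly when it holds either the heavy job alone or the three light jobs alone. Hence all targets can be met exactly if and only if an exact cover exists.

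Number the bins $1,\dots,N$ and let $B=(B_1,\dots,B_N)$ be their targets. Put $M=3N+12N|\mathcal A|$. If job $j$ may enter bin $k$, give it the mode
\[
p=2kw_j,\qquad q=M-kw_j-2\sum_{l=1}^N\min(k,l)B_l\ \ge0 .
\]
Suppose that job $j$ chooses bin $k_j$, and let $X_k$ be the total weight in bin $k$. By the ratio rule of \citet{Smith}, it is optimal to sequence by non-decreasing $k_j$. Then
\[
\sum_jw_j(S_j+p_j)=\sum_{j,j'}\min(k_j,k_{j'})w_jw_{j'}+\sum_jk_jw_j^2 .
\]
Let $Q(y)=\sum_{k,l}\min(k,l)y_ky_l=\sum_{r}\bigl(\sum_{k\ge r}y_k\bigr)^2$. Adding the weighted tails gives
\[
\sum_jw_jC_j=Q(X-B)-Q(B)+6M|\mathcal A| .
\]
Since $Q$ is positive definite, this is at most $6M|\mathcal A|-Q(B)$ exactly when $X=B$. All numbers are polynomially bounded.
\end{proof}

\section{Approximable problems}\label{sec:approx}

Theorem~\ref{thm:spread} excludes any approximation ratio for $D_{\max}$ unless $\mathrm P=\mathrm{NP}$. For $C_{\max}$ and $C_{\min}$, the standard techniques of rounding tails \citep{HallShmoys} and of relaxed threshold tests \citep{HochbaumShmoys} extend to multiple modes.

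\begin{proposition}\label{prop:ptas}
The problems $1|\Mode|C_{\max}$ and $1|\Mode|C_{\min}$ each admit a PTAS. Unless $\mathrm P=\mathrm{NP}$, neither admits a fully polynomial scheme, even under the restrictions of Theorem~\ref{thm:three}.
\end{proposition}

\begin{proof}
The second statement follows from Theorem~\ref{thm:three}, since the optimal values of its instances are polynomially bounded integers.

For the first, fix integers $K\ge3$ and $T\ge1$. Write $C_j$ as a sum of processing times plus an \emph{offset}. For $C_{\max}$, the sum runs over $j$ and its predecessors, and the offset is $q_j$. For $C_{\min}$, it runs over the predecessors only, and the offset is $p_j+q_j$. Truncate all processing times and offsets at $2T$. Then round the processing times down to multiples of $T/(Kn)$ and the offsets down to multiples of $T/K$. In every schedule, the resulting values $\tilde C_j$ satisfy
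\begin{equation}\label{eq:round}
\min\{C_j,2T\}-2T/K\le\tilde C_j\le C_j .
\end{equation}

For fixed modes, the argument of Lemma~\ref{lem:crit} shows that sequencing by non-increasing rounded offset optimizes the rounded objective. The optimal value depends only on which of the $2K+1$ offsets are used and on the total rounded processing time for each of them. These data take at most $(2Kn^2+2)^{2K+1}$ values. Adding the jobs one at a time, dynamic programming lists all attainable values and so finds an optimal schedule for the rounded objective.

Call $T$ \emph{successful} if this schedule has $C_{\max}\le(1+2/K)T$, respectively $C_{\min}\ge(1-2/K)T$. For $C_{\max}$, inequality \eqref{eq:round} and $1+2/K<2$ show that every $T\ge\mathrm{OPT}$ is successful. Binary search finds a successful $T$ such that $T=1$ or $T-1$ is unsuccessful. Then $T\le\mathrm{OPT}$, except in the trivial case where every job has the mode $(0,0)$.

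For $C_{\min}$, inequality \eqref{eq:round} shows that every $T\le\mathrm{OPT}$ is successful. If $T=1$ is unsuccessful, then $\mathrm{OPT}=0$ and every schedule is optimal. Otherwise binary search finds a successful $T$ such that $T+1$ is unsuccessful or $T$ reaches the upper bound used in the proof of Theorem~\ref{thm:two}. Then $T\ge\mathrm{OPT}$. In both cases the relative error is at most $2/K$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For $C_{\max}$, $C_{\min}$ and $D_{\max}$ with a fixed set of processing times, and with at least two modes allowed, the boundary between polynomial solvability and strong NP-hardness depends only on how many positive values the set contains. Hardness begins at three values for the first two objectives and at two values for the third. Ratios and divisibility among the values play no role. In the printing application, deciding whether perfect synchronization is possible is already hard when each cell has at most two recipes and occupies the printer for one or two time units.

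Our results leave several questions open.
\begin{itemize}
\item Additive guarantees: how closely can $D_{\max}$ be approximated if the error is measured in multiples of the largest processing time?
\item Few tails: our reductions use many distinct tails. Are the problems fixed-parameter tractable in the number of distinct tails when the input is given in unary?
\item Idle time: what is the corresponding classification for $D_{\max}$ when the machine may wait?
\end{itemize}

\end{document}
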